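# A WEAK-TO-STRONG CONVERGENCE PRINCIPLE WITHOUT COHERENCE, AND THE MEMORY IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak-to-strong convergence principle of Bauschke and Combettes turns a Fejér-monotone iteration in a Hilbert space into a strongly convergent one that stores two vectors, provided the operators satisfy a weak closedness condition called coherence. We determine the storage needed to do without this condition. A variant of Haugazeau's method converges strongly, with vanishing residuals, for every sequence of operators of class $\mathfrak T$ having a common fixed point. Its work per iteration is constant, and its number of stored vectors may tend to infinity as slowly as one wishes. Our main theorem shows that this growth is necessary. No deterministic method that works by linear combinations of $k$ stored vectors and the latest operator value has the same property, even for projections onto hyperplanes in dimension $2k+3$. We also show that every Fejér-monotone method that converges weakly to a solution from each starting point can be made strongly convergent by restarts. Among separable Banach spaces, convergent methods for arbitrary consistent sequences of half-spaces exist exactly in the reflexive ones.

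**AMS 2020 subject classification.** Primary: 47J25, 65J15; secondary: 46B10, 47H09, 90C25, 90C60.

**Key words.** Coherence, convex feasibility, Fejér-monotonicity, Haugazeau, limited memory, lower bound, projection, strong convergence.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, whose scalar product and norm are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. For $x,y,w\in\mathcal H$, put

$$H(x,y)=\{u\in\mathcal H\mid\langle u-y\mid x-y\rangle\le0\},\tag{1.1}$$

and write $Q(x,y,w)$ for the projection of $x$ onto $H(x,y)\cap H(y,w)$ when this set is nonempty. In 2001, Bauschke and Combettes [2] isolated the class

$$\mathfrak T=\{T\colon\mathcal H\to\mathcal H\mid(\forall x\in\mathcal H)\ \operatorname{Fix}T\subset H(x,Tx)\},\tag{1.2}$$

which contains projectors, resolvents, and subgradient projectors. Given $(T_n)_{n\ge0}$ in $\mathfrak T$ with $F=\bigcap_n\operatorname{Fix}T_n\ne\varnothing$, and $\varepsilon\in\,]0,1]$, they compared the Fejér-monotone iteration

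$$x_{n+1}=x_n+(2-\varepsilon)(T_nx_n-x_n)\tag{1.3}$$

with the following one, modelled on a method of Haugazeau [12]:

$$x_{n+1}=Q(x_0,x_n,T_nx_n).\tag{1.4}$$

They called $(T_n)_{n\ge0}$ *coherent* if $F$ contains the weak cluster points of every bounded sequence $(u_n)_{n\ge0}$ such that

$$\sum_{n\ge0}\|u_{n+1}-u_n\|^2<+\infty\quad\text{and}\quad\sum_{n\ge0}\|u_n-T_nu_n\|^2<+\infty.\tag{1.5}$$

Under this hypothesis, (1.3) converges weakly to a point of $F$, whereas (1.4) converges strongly to the projection of $x_0$ onto $F$ [2, Thm. 4.2]. Hundal [13] later showed that even alternating projections can fail to converge strongly; see [3], [7] for recent examples. The transformation (1.4) is now a standard tool [9], [16].

Coherence is a real restriction. To verify it, [2] assumes that each constraint is visited with bounded gaps and that subdifferentials are bounded on bounded sets, and it relies on demiclosedness. Coherence may also fail when the operators come from a stream of data or from a nonmonotone problem. Both iterations can then diverge.

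**Example 1.1** Let $w_1=(1,0)\in\mathbb R^2$, and obtain $w_{n+1}$ by rotating $w_n$ through the angle $1/n$ and multiplying it by $\cos(1/n)$. This familiar spiral (compare [5]) diverges and satisfies $\langle w_{n+1}\mid w_n\rangle=\|w_{n+1}\|^2$. In $\mathbb R^3$, put $z=(0,0,1)$, $x_0=0$, and $x_n=(w_n,1)/(1+\|w_n\|^2)$ for $n\ge1$. Then $\langle x_{n+1}\mid x_n\rangle=\|x_n\|^2=\langle z\mid x_n\rangle$. Hence the plane through $x_{n+1}$ with normal $x_{n+1}-x_n$ contains $z$. If $T_n$ is the projector onto this plane, the divergent sequence $(x_n)_{n\ge0}$ is an orbit of (1.3) with $\varepsilon=1$ and also of (1.4).

A known remedy is to project $x_0$ onto the intersection of all the half-spaces $H(x_l,T_lx_l)$ met so far, as in outer approximation and shrinking projection methods [8], [21], [22]. Iteration $n$ then requires about $n$ stored vectors and a quadratic program with as many constraints. Avoiding this cost is the point of Haugazeau's idea. One is thus led to ask how much of the past a method must keep in order to converge with no hypothesis on the operators other than consistency. In recursive estimation, convergence with no hypothesis on the data is known as self-convergence [11].

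We answer this question for deterministic methods that form their iterates by linear combinations of stored vectors and of the latest value $T_nx_n$. In infinite dimension, *strong convergence with vanishing residuals can be guaranteed for all consistent sequences in $\mathfrak T$ if and only if the number of stored vectors is allowed to tend to infinity*. The speed at which it does so is irrelevant.

Sufficiency is elementary: the estimate used in [21] needs only a sparse set of old half-spaces, and these can be enforced one at a time. Necessity is the main result. It holds for linear equations in finite dimension, and the coefficients of the method may be arbitrary functions of its entire history. The proof uses an adversary in the tradition of [19]. Memory lower bounds in optimization, such as that of [18], count the queries needed to reach a given accuracy. Here no rate is demanded, and it is convergence itself that fails.

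Section 2 defines the class of methods. The convergent algorithm is given in Section 3 and the lower bound in Section 4. The resulting principle is stated in Section 5 and applied in Section 6. Section 7 concerns Banach spaces. We write $P_C$, $d_C$, and $N_C$ for the projector, distance function, and normal cone of a nonempty closed convex set $C$. A sequence is Fejér-monotone with respect to $C$ if its distance to each point of $C$ is nonincreasing.

## 2 Rules and their memory

**Definition 2.1** A *rule* assigns to each starting point $x_0$ and each finite list of vectors $(t_0,\dots,t_{n-1})$ a point $x_n$ (equal to $x_0$ for the empty list) and a finite-dimensional subspace $M_n$ of $\mathcal H$, in such a way that

$$x_n\in M_n\quad\text{and}\quad M_{n+1}\subset M_n+\mathbb Rt_n.\tag{2.1}$$

Its *orbit* under a sequence of operators $(T_n)_{n\ge0}$ is obtained by taking $t_n=T_nx_n$. The rule has *memory* $(k_n)_{n\ge0}$ if $\dim M_n\le k_n$ always holds. It has *memory* $k$ if one can take $k_n\equiv k$.

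Thus $M_n$ is the span of the vectors in store. An algorithm that stops is regarded as keeping its last values of $x_n$ and $M_n$.

**Remark 2.2** Iteration (1.3) has memory 1, and (1.4) has memory 2. Memory is also bounded for Halpern and inertial iterations, for Anderson acceleration with a fixed window, and for projections of $x_0$ onto a bounded number of half-spaces obtained by selecting or aggregating earlier ones. No continuity or computability is required of a rule, and its knowledge of the past is not restricted. The only constraint is that a direction which has left the store can return only through a new operator value.

**Definition 2.3** A rule is *unconditional* if, for every $x_0$ and every sequence $(T_n)_{n\ge0}$ in $\mathfrak T$ with a common fixed point, its orbit converges strongly and $x_n-T_nx_n\to0$.

The second requirement excludes rules that ignore the data. To identify the limit, we use the counterpart of coherence in the norm topology.

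**Definition 2.4** A sequence $(T_n)_{n\ge0}$ in $\mathfrak T$ is *closed* if the limit of every strongly convergent sequence satisfying (1.5) lies in $\bigcap_n\operatorname{Fix}T_n$.

Every coherent sequence is closed.

## 3 A Haugazeau method with an archive

We begin with the properties of a single step, which are those used in [2, Section 3].

**Lemma 3.1** *Suppose that $w=Q(x_0,u,v)$ is defined. Then $w\in\operatorname{span}\{x_0,u,v\}$, $H(x_0,u)\cap H(u,v)\subset H(x_0,w)$, and*

$$\|u-v\|^2\le\|w-u\|^2\le\|w-x_0\|^2-\|u-x_0\|^2.\tag{3.1}$$

*Proof.* The vector $x_0-w$ is a combination of the normals $x_0-u$ and $u-v$. The inclusion is the variational characterization of the projection. The first inequality holds because $v$ is the point of $H(u,v)$ nearest to $u$. The second follows from $w\in H(x_0,u)$ by expanding the square. □

Let $\mathrm j(n)$ be the exponent of the largest power of 2 dividing $n+1$. As noted in [2, Ex. 5.2], $\mathrm j$ takes the value $j$ in every block of $2^{j+1}$ consecutive integers. Fix integers $0\le l_0<l_1<\cdots$. The iterates $x_{l_j}$ will be archived.

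**Algorithm 3.2** Fix $x_0\in\mathcal H$. At iteration $n$, select $T_n\in\mathfrak T$ and let $l=l_{\mathrm j(n)}$. Put $C_n=H(x_0,x_l)$ if $l\le n$, and $C_n=\mathcal H$ otherwise. Then set

$$y_n=Q(x_0,x_n,T_nx_n),\qquad x_{n+1}=Q(x_0,y_n,P_{C_n}y_n).\tag{3.2}$$

Stop if one of these points is undefined.

Since $Q$ has a closed form [2, Alg. 3.2], an iteration costs one evaluation of $T_n$ and a fixed number of vector operations.

**Theorem 3.3** *Let $(x_n)$ be generated by Algorithm 3.2, and let $Z$ be a set of points fixed by all the selected operators.*

(i) *If $Z\ne\varnothing$, the algorithm does not stop, $(x_n)_{n\ge0}$ is bounded, and $Z\subset H(x_0,x_n)$ for all $n$.*

(ii) *If the algorithm does not stop, $(\|x_n-x_0\|)_{n\ge0}$ is nondecreasing.*

(iii) *If the algorithm does not stop and $(x_n)_{n\ge0}$ is bounded, then $(x_n)_{n\ge0}$ satisfies (1.5) and converges strongly to a point $x$ such that $Z\subset H(x_0,x)$.*

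*Proof.* (i): We have $H(x_0,x_0)=\mathcal H$. Suppose that $Z\subset H(x_0,x_l)$ for all $l\le n$. Since $Z\subset H(x_n,T_nx_n)$, the point $y_n$ is defined, and $Z\subset H(x_0,y_n)$ by Lemma 3.1. Since $Z\subset C_n\subset H(y_n,P_{C_n}y_n)$, the point $x_{n+1}$ is defined and $Z\subset H(x_0,x_{n+1})$. These inclusions give $\|x_n-x_0\|\le\|z-x_0\|$ for $z\in Z$.

(ii): Put $\phi_n=\|x_n-x_0\|^2$. Two applications of (3.1) give

$$\|y_n-x_n\|^2+\|x_{n+1}-y_n\|^2\le\phi_{n+1}-\phi_n.\tag{3.3}$$

(iii): Let $\phi=\lim\phi_n$. By (3.1), $\|x_n-T_nx_n\|\le\|y_n-x_n\|$ and $d_{C_n}(y_n)\le\|x_{n+1}-y_n\|$. Hence (3.3) yields (1.5), as well as $d_{C_n}(x_n)\to0$.

Fix $j$, and put $l=l_j$ and $C=H(x_0,x_l)$. Every block of $2^{j+1}$ consecutive indices beyond $l$ contains an $n$ with $C_n=C$. As $x_{n+1}-x_n\to0$, it follows that $d_C(x_n)\to0$. Moreover,

$$\|x_n-x_l\|^2=\phi_n-\phi_l+2\langle x_n-x_l\mid x_0-x_l\rangle\le\phi-\phi_l+2\sqrt\phi\,d_C(x_n).\tag{3.4}$$

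Therefore $\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\sqrt{\phi-\phi_{l_j}}$. Letting $j\to\infty$ shows that $(x_n)_{n\ge0}$ is a Cauchy sequence. The inclusions in (i) pass to the limit. □

**Corollary 3.4** *Let $(k_n)_{n\ge0}$ be an unbounded nondecreasing sequence of integers with $k_0\ge2$. Then $(l_j)_{j\ge0}$ can be chosen so that Algorithm 3.2 is an unconditional rule with memory $(k_n)_{n\ge0}$.*

*Proof.* Choose the $l_j$ so that $k_{l_j}\ge j+3$. Let $M_n$ be spanned by $x_0$, $x_n$, and the $x_{l_j}$ with $l_j<n$. Then $\dim M_n\le k_n$, and (2.1) follows from Lemma 3.1. Now apply Theorem 3.3. □

## 4 Rules with bounded memory

This section is devoted to the proof of the following result.

**Theorem 4.1** *Suppose that $\dim\mathcal H\ge2k+3$. Fix a rule with memory $k$ and a starting point $x_0$. Then there are closed affine hyperplanes $(S_n)_{n\ge0}$ with a common point such that the orbit under $(P_{S_n})_{n\ge0}$ has the following properties.*

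(i) *It lies in a subspace of dimension $2k+3$, and $x_n\notin S_n$ for all $n$.*

(ii) *Either $x_n-P_{S_n}x_n\not\to0$, or $(x_n)_{n\ge0}$ does not converge, even weakly.*

*In particular, the rule is not unconditional.*

### 4.1 A game with subspaces

We shall reduce the theorem to a game in which one player offers directions and the other chooses which subspace to retain. Games in which convergence is forced by restricting the directions of motion appear in [17]. In ours, the restricting subspace must be built from the directions that have been offered.

**Definition 4.2** Let $\mathcal G$ be a finite-dimensional Euclidean space and let $z\in\mathcal G$ be a unit vector. A *$k$-strategy* on $(\mathcal G,z)$ specifies a subspace $V_0$ and then, recursively, answers each unit vector $a_i$ such that

$$a_i\perp V_i\quad\text{and}\quad\langle z\mid a_i\rangle>0\tag{4.1}$$

with a subspace $V_{i+1}\subset V_i+\mathbb Ra_i$ depending on $a_0,\dots,a_i$. All these subspaces have dimension at most $k$.

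A finite or infinite sequence $(a_i)$ satisfying (4.1) is a *play*. A finite play $(a_0,\dots,a_{n-1})$ has *cost* $\sum_{i<n}\langle z\mid a_i\rangle^2$, *final subspace* $V_n$, and *transfer operator* $P_{V_n}\cdots P_{V_0}$. The strategy is *convergent* if $\sum_i\langle z\mid a_i\rangle a_i$ converges for every infinite play.

Since $V_{i+1}$ lies in the orthogonal sum $V_i\oplus\mathbb Ra_i$,

$$(\forall e\in\mathcal G)\quad P_{V_{i+1}}e=P_{V_{i+1}}\big(P_{V_i}e+\langle e\mid a_i\rangle a_i\big).\tag{4.2}$$

Taking $e=z$, we see that a play with cost $c$ and final subspace $V$ satisfies

$$d_V(z)^2\ge d_{V_0}(z)^2-c.\tag{4.3}$$

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a linear operator $A$. Put $\omega_r(A)=s_1(A)\cdots s_r(A)$ and $\omega_0(A)=1$. We use three standard facts [4]:

- $\omega_r(AB)\le\omega_r(A)\omega_r(B)$;
- $s_j(ABC)\le\|A\|\,s_j(B)\,\|C\|$;
- $\sum_{j=1}^m\|Ab_j\|^2\le\sum_{j=1}^ms_j(A)^2$ for orthonormal $b_1,\dots,b_m$ (Ky Fan's inequality).

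The first lemma says that a contraction which is nearly of rank $r$ can transmit a new direction only by shrinking old $r$-dimensional volumes.

**Lemma 4.3** *Let $A$ and $B$ be linear operators on $\mathcal G$ with $\|A\|\le1$. Let $a$ be a unit vector orthogonal to the range of $B$, and let $0\le r<\dim\mathcal G$. Then*

$$\omega_r(AB)^2\le\omega_r(B)^2\exp\big(s_{r+1}(A)^2-\|Aa\|^2\big).\tag{4.4}$$

*Proof.* Let $E$ be the projector onto $\{a\}^\perp$. Since $AB=AEB$, we have $\omega_r(AB)\le\omega_r(AE)\omega_r(B)$. Choose orthonormal $b_1,\dots,b_r\in\{a\}^\perp$ with $\|Ab_j\|=s_j(AE)$. Ky Fan's inequality gives

$$\sum_{j=1}^r\|Ab_j\|^2+\|Aa\|^2\le r+s_{r+1}(A)^2.$$

Using $t\le\exp(t-1)$, we obtain $\omega_r(AE)^2=\prod_{j=1}^r\|Ab_j\|^2\le\exp(s_{r+1}(A)^2-\|Aa\|^2)$. □

The second lemma allows us to continue a play without moving in a prescribed direction.

**Lemma 4.4** *Fix a convergent $k$-strategy on $(\mathcal G,z)$ and a finite play with final subspace $W_0$. Let $e\perp z$ be a unit vector such that $e\notin W_0$ and $z\notin W_0+\mathbb Re$, and let $R$ be the projector onto $\{e\}^\perp$. When the play is continued by vectors of $\{e\}^\perp$, denote the answers by $W_1,W_2,\dots$, and put $U_i=R(W_i)$. Then:*

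(i) *The subspaces $U_i$ define a convergent $k$-strategy on $(\{e\}^\perp,z)$ with $z\notin U_0$. Its plays are exactly these continuations.*

(ii) *There is a constant $\kappa$, depending only on $W_0$ and $e$, such that for every finite continuation and every $j<\dim\mathcal G$,*

$$s_j(P_{W_n}\cdots P_{W_0})\le\kappa\,s_j(P_{U_n}\cdots P_{U_0}).\tag{4.5}$$

*Proof.* (i): For $a\perp e$, the conditions $a\perp W_i$ and $a\perp U_i$ are equivalent, and $W_{i+1}\subset W_i+\mathbb Ra$ implies $U_{i+1}\subset U_i+\mathbb Ra$. The series associated with an infinite continuation is a tail of a convergent series. Finally, $U_0\subset W_0+\mathbb Re$.

(ii): Let $a$ be the vector answered by $W_{i+1}$. Each $w\in W_{i+1}$ has the form $P_{W_i}w+\tau a$. Hence $Rw=RP_{W_i}w+\tau a$, and so $P_{U_i}Rw=RP_{W_i}w$. Iterating this identity gives

$$RP_{W_0}\cdots P_{W_n}=P_{U_0}\cdots P_{U_n}RP_{W_n}.$$

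As $e\notin W_0$, the map $R\colon W_0\to U_0$ has an inverse $J$. Apply $J$ to both sides. Since taking adjoints preserves singular values, (4.5) holds with $\kappa=\|J\|$. □

### 4.2 Nonexistence of convergent strategies

The next proposition is the heart of the argument. Making $N$ pushes of size $\rho/N$ in a direction $e$ moves the partial sums of the series by an amount of order $\rho$, at a cost of only $\rho^2/N$. A convergent strategy must eventually prevent this by absorbing $e$ into its subspace. Between pushes, an induction hypothesis makes it forget all but $r$ dimensions. By Lemma 4.3, absorbing $e$ then erodes the $r$ dimensions it has kept from the start, which proves the next step of the induction.

**Proposition 4.5** *Let $0\le r\le k+1$ and $\dim\mathcal G\ge2k+3-r$. For every convergent $k$-strategy on $(\mathcal G,z)$ with $z\notin V_0$ and every $\eta>0$, there is a finite play of cost at most $\eta$ whose transfer operator $\Pi$ satisfies $\omega_r(\Pi)\le\eta$.*

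*Since $\omega_0=1$, it follows that no convergent $k$-strategy with $z\notin V_0$ exists when $\dim\mathcal G\ge2k+3$.*

*Proof.* We use downward induction on $r$, simultaneously for all spaces and strategies. For $r=k+1$, the empty play will do, because $P_{V_0}$ has rank at most $k$.

Let $r\le k$, so that $\dim\mathcal G\ge k+3$. Assume that the assertion holds for $r+1$ but fails for $r$, for some strategy and some $\eta$. Put $\gamma=d_{V_0}(z)/10\in\,]0,1/10]$. After decreasing $\eta$, we may assume that $\eta\le50\gamma^2\le1/2$. In view of (4.3), every finite play of cost at most $\eta$ has a transfer operator $\Pi$ and a final subspace $V$ such that

$$\omega_r(\Pi)>\eta\quad\text{and}\quad d_V(z)^2\ge50\gamma^2.\tag{4.6}$$

We shall construct an infinite play whose series diverges.

*Step 1: rounds.* Take a finite play of cost at most $\eta$, with final subspace $V$ and transfer operator $\Pi$. Let $e\perp z$ be a unit vector with $\|P_Ve\|\le\gamma$, let $\delta\in\,]0,\gamma]$, and let $\varepsilon>0$. We claim that the play has a finite continuation $(b_i)$, called a *round*, with the following properties. If $V^+$ and $\Pi^+$ are the final subspace and transfer operator of the extended play, then for some $\theta\ge0$:

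(a) $\sum_i\langle z\mid b_i\rangle^2\le\delta^2+\varepsilon$;

(b) $\sum_i\langle z\mid b_i\rangle\langle b_i\mid e\rangle\ge\delta/2$;

(c) $\|P_{V^+}e\|\le\|P_Ve\|+\theta$;

(d) $\omega_r(\Pi^+)^2\le\omega_r(\Pi)^2\exp(\varepsilon-\theta^2)$.

Let $g=(e-P_Ve)/\|e-P_Ve\|$. Then $\langle g\mid e\rangle=\|e-P_Ve\|\ge9/10$ and, as $e\perp z$, $|\langle g\mid z\rangle|\le2\gamma$. The subspace $Y=(V+\mathbb Re)^\perp$ has dimension at least 2, and (4.6) gives

$$\|P_Yz\|^2=d_V(z)^2-\langle g\mid z\rangle^2\ge46\gamma^2.$$

The number $\beta=\sqrt2\,\delta-\langle g\mid z\rangle$ thus satisfies $|\beta|\le4\gamma<\|P_Yz\|$. Hence there is a unit vector $f\in Y$ with $\langle f\mid z\rangle=\beta$, and $P_Yz\notin\mathbb Rf$. Put $a=(g+f)/\sqrt2$. Then

$$\|a\|=1,\qquad a\perp V,\qquad\langle z\mid a\rangle=\delta,\qquad\langle a\mid e\rangle\ge1/2.\tag{4.7}$$

The round begins with $a$. Let $W_0\subset V+\mathbb Ra$ be the answer. The vector $g-f$ is orthogonal to $V+\mathbb Ra$ but not to $e$, so $e\notin W_0$. Furthermore, $P_Y(W_0+\mathbb Re)\subset\mathbb Rf$, so $z\notin W_0+\mathbb Re$.

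Lemma 4.4 now provides a convergent strategy on $(\{e\}^\perp,z)$. Since $\dim\{e\}^\perp\ge2k+3-(r+1)$, the induction hypothesis applies to it. As $s_{r+1}^{\,r+1}\le\omega_{r+1}$, that hypothesis and (4.5) yield a continuation by vectors of $\{e\}^\perp$, of cost at most $\varepsilon$, such that

$$A=P_{W_n}\cdots P_{W_0}\quad\text{satisfies}\quad s_{r+1}(A)^2\le\varepsilon.$$

This continuation completes the round. Put $\theta=\|Aa\|$.

Properties (a) and (b) follow from (4.7), since the vectors after $a$ are orthogonal to $e$. For the same reason, (4.2) gives $P_{V^+}e=A(P_Ve+\langle e\mid a\rangle a)$, whence (c). Finally, $\Pi^+=A\Pi$, and the range of $\Pi$ lies in $V$, which is orthogonal to $a$. Thus (d) follows from Lemma 4.3.

*Step 2: trials.* Put $L=1+2\ln(1/\eta)$, and choose $\rho\in\,]0,\gamma]$ such that

$$\rho^2(2+L/\gamma^2)\le\eta/2.\tag{4.8}$$

Starting from the empty play, we perform rounds numbered $m=1,2,\dots$. Round $m$ uses $\varepsilon_m=2^{-m-1}\eta$ and produces a number $\theta_m$. The rounds are grouped into trials.

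A *trial of order* $s\in\mathbb N$ begins with the choice of a unit vector $e$ orthogonal to $z$ and to the current final subspace. It consists of rounds with this $e$ and with $\delta=2^{-s}\rho$. It ends in *failure* as soon as the sum of its numbers $\theta_m$ exceeds $\gamma$. Otherwise it ends in *success* after $2^s$ rounds. The first trial has order 0. A failure is followed by a trial of the same order, and a success by a trial of the next order.

By (c), the condition $\|P_Ve\|\le\gamma$ holds at the start of each round. We check by induction that the cost never exceeds $\eta$, so that Step 1 always applies. Suppose this is true after $m$ rounds. Then (4.6), (d), and $\omega_r(P_{V_0})\le1$ give $\eta^2<\exp(1-\sum_{i\le m}\theta_i^2)$. Hence

$$\sum_{i\le m}\theta_i^2\le L.\tag{4.9}$$

Consider the sum of the numbers $\delta^2$ over the first $m+1$ rounds. A trial of order $s$ contributes at most $2^{-s}\rho^2$ to it. By the Cauchy–Schwarz inequality, a failed trial of order $s$ satisfies

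$$\sum_{\text{rounds }i\text{ of the trial}}\theta_i^2\ge2^{-s}\gamma^2.\tag{4.10}$$

By (4.9), the trials that failed within the first $m$ rounds therefore contribute at most $\rho^2L/\gamma^2$ in all. The remaining trials are the successful ones and the one containing round $m+1$. They have distinct orders and contribute at most $2\rho^2$. By (a), (4.8), and $\sum_i\varepsilon_i=\eta/2$, the cost after $m+1$ rounds is at most $\eta$.

*Step 3: divergence.* We obtain an infinite play for which (4.9) holds for every $m$. By (4.10), only finitely many trials of each order fail. There are consequently infinitely many successes. By (b), the terms of $\sum_i\langle z\mid a_i\rangle a_i$ belonging to a successful trial add up to a vector of norm at least $\rho/2$. The series diverges, which contradicts the convergence of the strategy. □

### 4.3 Proof of Theorem 4.1

Choose a subspace $\mathcal G\supset M_0$ of dimension $2k+3$ and a unit vector $z\in\mathcal G\setminus M_0$. Call a sequence of hyperplanes $(S_n)$ *admissible* if each $S_n$ contains $z$, has a normal vector in $\mathcal G$, and does not contain the iterate $x_n$. By (2.1), the corresponding orbit stays in $\mathcal G$, where weak and strong convergence coincide. If the theorem is false, then for every infinite admissible sequence

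$$(x_n)_{n\ge0}\ \text{converges}\quad\text{and}\quad x_n-P_{S_n}x_n\to0.\tag{4.11}$$

We derive from this a convergent $k$-strategy on $(\mathcal G,z)$.

A play of length $i$ will correspond to a finite admissible sequence $(S_n)_{n<n_i}$, and its final subspace will be $V_i=M_{n_i}$. Start with $n_0=0$. Given $a_i$ satisfying (4.1), put

$$E_i=V_i+\mathbb Ra_i,\qquad p_i=P_{V_i}z,\qquad q_i=P_{E_i}z=p_i+\langle z\mid a_i\rangle a_i.\tag{4.12}$$

Since $q_i\notin V_i$, we have $x_{n_i}\ne q_i$. For $n=n_i,n_i+1,\dots$, let $S_n$ be the hyperplane through $q_i$ with normal $q_i-x_n$. Continue until the first index $n_{i+1}>n_i$ such that

$$\|x_{n_{i+1}}-q_i\|\le2^{-i}.\tag{4.13}$$

During this process $P_{S_n}x_n=q_i$, so (2.1) keeps $M_n$ inside $E_i$. Hence $q_i-x_n\in E_i$ is orthogonal to $z-q_i$, which means that $z\in S_n$. The sequence thus remains admissible. The index $n_{i+1}$ exists, for otherwise we would have an infinite admissible sequence whose residuals eventually exceed $2^{-i}$, contrary to (4.11). We answer $a_i$ with $V_{i+1}=M_{n_{i+1}}\subset E_i$. This defines a $k$-strategy with $z\notin V_0$.

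Consider an infinite play. By (4.11) and (4.13), $(q_i)_{i\ge0}$ converges. Since $p_{i+1}=P_{V_{i+1}}q_i$ and $x_{n_{i+1}}\in V_{i+1}$, we also have $\|q_i-p_{i+1}\|\le2^{-i}$. Therefore $(p_i)_{i\ge0}$ converges, and so does the series with general term

$$\langle z\mid a_i\rangle a_i=(p_{i+1}-p_i)+(q_i-p_{i+1}).$$

The strategy is convergent, contrary to Proposition 4.5. □

**Remark 4.6** Since $x_n\notin S_n$, the vector $P_{S_n}x_n$ determines $S_n$. Giving the rule the equation of $S_n$, or further evaluations of $P_{S_n}$ at points of its store, therefore does not help. In $\mathbb R^d$, a rule whose iterates converge with vanishing residuals on every consistent stream of linear equations must at some time store at least $d/2-1$ vectors. Memory $d$ suffices, as one can take $M_n=\mathbb R^d$ in Algorithm 3.2. We do not know the exact threshold.

**Remark 4.7** Theorem 4.1 concerns deterministic rules subject to (2.1), and operators that may vary freely with $n$. It makes no assertion about randomized methods, or about methods designed for one fixed operator or one fixed family of sets.

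## 5 The weak-to-strong convergence principle

We first extend the trichotomy of [2, Thm. 4.2(ii)] from coherent to closed sequences. Recall that fixed point sets of operators in $\mathfrak T$ are closed and convex [2, Prop. 2.6].

**Theorem 5.1** *Let $(T_n)_{n\ge0}$ be closed and let $F=\bigcap_n\operatorname{Fix}T_n$. Then exactly one of the following holds for Algorithm 3.2.*

(a) *$F\ne\varnothing$ and $x_n\to P_Fx_0$.*

(b) *$F=\varnothing$ and $\|x_n\|\to+\infty$.*

(c) *$F=\varnothing$ and the algorithm stops.*

*Proof.* Apply Theorem 3.3 with $Z=F$. If the orbit is infinite and bounded, its limit $x$ lies in $F$ by closedness, and $F\subset H(x_0,x)$ gives $x=P_Fx_0$. Otherwise $F=\varnothing$ by Theorem 3.3(i), and (b) or (c) holds by Theorem 3.3(ii). □

For coherent sequences, memory 2 is enough. For closed sequences, the memory required is given by the next result.

**Theorem 5.2** *Suppose that $\mathcal H$ is infinite-dimensional, and let $(k_n)_{n\ge0}$ be a nondecreasing sequence of integers with $k_0\ge2$. The following are equivalent.*

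(i) *$k_n\to+\infty$.*

(ii) *Some rule with memory $(k_n)_{n\ge0}$ is unconditional.*

(iii) *Some rule with memory $(k_n)_{n\ge0}$ converges strongly to $P_Fx_0$ for every $x_0$ and every closed sequence whose common fixed point set $F$ is nonempty.*

(iv) *Some rule with memory $(k_n)_{n\ge0}$ converges weakly to a point of $F$ for every $x_0$ and every such sequence.*

*Proof.* Corollary 3.4 and Theorem 5.1 show that (i) implies (ii) and (iii). Clearly (iii) implies (iv), and Theorem 4.1 shows that (ii) implies (i).

It remains to show that no rule with bounded memory has the property in (iv). Take $(S_n)_{n\ge0}$, a common point $z$, and the orbit $(x_n)_{n\ge0}$ from Theorem 4.1. Define $T_nx_n=P_{S_n}x_n$, and $T_nx=z$ for $x\ne x_n$. Then $\operatorname{Fix}T_n=\{z\}$, $T_n\in\mathfrak T$, and the orbit under $(T_n)_{n\ge0}$ is again $(x_n)_{n\ge0}$.

Suppose that $u_n\to u$ and $u_n-T_nu_n\to0$. By Theorem 4.1(ii), $u_n\ne x_n$ for infinitely many $n$. For these indices $T_nu_n=z$, so $u=z$. Thus $(T_n)_{n\ge0}$ is closed. If the orbit converged weakly to $z$, it would converge strongly by Theorem 4.1(i). We would then have $\|x_n-P_{S_n}x_n\|\le\|x_n-z\|\to0$, contrary to Theorem 4.1(ii). □

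Theorem 3.3 also gives a form of the principle whose hypothesis is weak convergence itself. The given method is used as a black box that can be restarted. It need not be described by operators or depend continuously on its starting point.

**Theorem 5.3** *Let $F$ be a nonempty closed convex set. Suppose that a method generates, from any starting point, a sequence that is Fejér-monotone with respect to $F$ and converges weakly to a point of $F$. In Algorithm 3.2, start a run of this method at each archived point $x_{l_j}$, and select $T_n$ as follows, where $j=\mathrm j(n)$. If $l_j>n$, let $T_n=\mathrm{Id}$. Otherwise advance run $j$ by one step, call the new point $v_n$, and let $T_n$ be the projector onto*

$$\{u\in\mathcal H\mid\|u-v_n\|\le\|u-x_{l_j}\|\}.\tag{5.1}$$

*Then $x_n\to P_Fx_0$.*

*Proof.* The set (5.1) is a half-space or $\mathcal H$, and it contains $F$ by Fejér-monotonicity. By Theorem 3.3, $x_n\to x$ and $T_nx_n\to x$, where $F\subset H(x_0,x)$.

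Fix $j$, and let $z_j\in F$ be the weak limit of run $j$. For $n\ge l_j$ with $\mathrm j(n)=j$, we have $\|T_nx_n-v_n\|\le\|T_nx_n-x_{l_j}\|$. Weak lower semicontinuity of the norm gives

$$d_F(x)\le\|x-z_j\|\le\|x-x_{l_j}\|.$$

Letting $j\to\infty$, we obtain $x\in F$, and hence $x=P_Fx_0$. □

**Remark 5.4** Theorem 5.3 covers the proximal point algorithm for a proper lower semicontinuous convex function with a minimizer, under the sole condition $\sum_n\gamma_n=+\infty$ on the positive step sizes [6]. These resolvents need not form a coherent sequence. For the function $\|\cdot\|^2/2$ and $\gamma_n=1/(n+1)$, every constant sequence satisfies (1.5).

## 6 Applications

### 6.1 Unrestricted control

**Corollary 6.1** *Let $(R_i)_{i\in I}$ be a countable family, each member of which is one of the following:*

(i) *an operator $(\mathrm{Id}+R)/2$, where $R\colon\mathcal H\to\mathcal H$ is continuous and quasi-nonexpansive (for instance, a projector or the resolvent of a maximal monotone operator);*

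(ii) *a subgradient projector of a continuous convex function $f\colon\mathcal H\to\mathbb R$ with $\{f\le0\}\ne\varnothing$.*

*Put $S=\bigcap_i\operatorname{Fix}R_i$ and $T_n=R_{\mathrm i(n)}$, where $\mathrm i\colon\mathbb N\to I$ takes each value infinitely often. If $S\ne\varnothing$, Algorithm 3.2 converges strongly to $P_Sx_0$. If $S=\varnothing$, it stops or $\|x_n\|\to+\infty$.*

*Proof.* The operators belong to $\mathfrak T$ by [2, Prop. 2.3]. By Theorem 5.1, it suffices to show that $u_n\to u$ and $u_n-R_iu_n\to0$ imply $R_iu=u$. In case (i) this follows from continuity. In case (ii), $\max\{f(u_n),0\}=\|g_n\|\,\|u_n-R_iu_n\|$ for some $g_n\in\partial f(u_n)$. Since $\partial f$ is bounded near $u$, we get $f(u)\le0$. □

In contrast with [2, Section 6], the gaps in the control are arbitrary, no demiclosedness is needed, and the subdifferentials may be unbounded on bounded sets.

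### 6.2 Variational inequalities without monotonicity

In the next application the limit need not be a common fixed point of the operators, so unconditional convergence is used directly. The half-spaces are of the kind used in [20]. A finite-dimensional method that retains all its half-spaces is given in [22].

**Corollary 6.2** *Let $C\subset\mathcal H$ be closed and convex, and let $B\colon\mathcal H\to\mathcal H$ be norm continuous. Suppose that some $z\in C$ satisfies $\langle z-v\mid Bv\rangle\le0$ for all $v\in C$. In Algorithm 3.2, put*

$$\gamma_n=2^{-\mathrm j(n)},\qquad v_n=P_C(x_n-\gamma_nBx_n),\qquad w_n=(x_n-v_n)/\gamma_n-Bx_n+Bv_n,$$

*and let $T_n$ be the projector onto $\{u\mid\langle u-v_n\mid w_n\rangle\le0\}$. Then $(x_n)_{n\ge0}$ converges strongly to a point $x\in C$ such that $-Bx\in N_Cx$.*

*Proof.* Since $w_n-Bv_n\in N_Cv_n$, every $T_n$ fixes $z$. By Theorem 3.3, $x_n\to x$ and $x_n-T_nx_n\to0$. Furthermore,

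$$\langle x_n-v_n\mid w_n\rangle\le\|x_n-T_nx_n\|\,\|w_n\|.$$

Fix $j$, put $p_j=P_C(x-2^{-j}Bx)$, and pass to the limit along the indices with $\mathrm j(n)=j$. We obtain $2^j\|x-p_j\|^2\le\langle x-p_j\mid Bx-Bp_j\rangle$, whence

$$2^j\|x-p_j\|\le\|Bx-Bp_j\|.\tag{6.1}$$

As $p_j\to P_Cx$, the right-hand side is bounded. Therefore $x=P_Cx$, and (6.1) then gives $2^j(x-p_j)\to0$. It remains to pass to the limit in $2^j(x-p_j)-Bx\in N_Cp_j$. □

## 7 Banach spaces

We close by identifying the separable spaces in which such methods exist. In a real Banach space $\mathcal X$, call *procedure* any map that assigns a point $x_n$ to each finite list $(S_0,\dots,S_{n-1})$ of closed half-spaces. Memory is not restricted. The use of non-Borel sets in nonreflexive spaces is in the spirit of [14].

**Theorem 7.1** *For a separable Banach space $\mathcal X$, the following are equivalent.*

(i) *$\mathcal X$ is reflexive.*

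(ii) *Some procedure converges strongly, with $d_{S_n}(x_n)\to0$, whenever $\bigcap_nS_n\ne\varnothing$.*

(iii) *Some procedure converges weakly to a point of $\bigcap_nS_n$ whenever this set is nonempty and each $S_n$ recurs infinitely often.*

*Proof.* (i) ⇒ (ii): By Kadec's theorem [10, Ch. II], $\mathcal X$ has an equivalent locally uniformly convex norm. This norm is strictly convex, and weak convergence together with convergence of the norms implies strong convergence. Put $x_0=0$ and $K_0=\mathcal X$. Let $x_{n+1}$ be the point of least norm in

$$D_n=S_n\cap K_n\cap\bigcap_{l_j\le n}K_{l_j}.$$

Let $K_{n+1}$ be a closed half-space, or $\mathcal X$, that contains $D_n$ and no point of norm less than $\|x_{n+1}\|$. (On inconsistent lists, the procedure is defined arbitrarily.)

By induction, every $D_n$ contains $\bigcap_mS_m$. Hence $\|x_n\|$ increases to a finite limit $\rho$. All points of the convex set $K=\bigcap_jK_{l_j}$ have norm at least $\rho$. Every weak cluster point of $(x_n)_{n\ge0}$ lies in $K$ and has norm at most $\rho$. By reflexivity and strict convexity there is exactly one such point, and the convergence to it is strong. Finally, $d_{S_n}(x_n)\le\|x_{n+1}-x_n\|\to0$.

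(ii) ⇒ (iii) is clear.

(iii) ⇒ (i): Suppose that $\mathcal X$ is not reflexive, and take $f\in\mathcal X^*$ of norm 1. A bounded set that is bounded away from 0 and is not relatively weakly compact contains a basic sequence [1, Thm. 1.5.6]. This applies to $\{x\mid f(x)=1,\ \|x\|\le2\}$, which contains a translate of a ball of $\ker f$. Index the resulting basic sequence as $(e_\sigma)_{\sigma\in\Sigma}$, where $\Sigma$ is the set of finite sequences in $\mathbb N$. Let $\mathcal Y$ be its closed span, and extend its coordinate functionals $e_\sigma^*$ to $\mathcal X$. Write $\sigma i$ for $\sigma$ followed by $i$. For $A\subset\Sigma$, consider the system

$$x\in\mathcal Y,\quad f(x)\ge2,\quad0\le e_\sigma^*(x)\le1_A(\sigma),\quad\sum_{i\le m}e_{\sigma i}^*(x)\le\tfrac12e_\sigma^*(x)\qquad(\sigma\in\Sigma,\ m\in\mathbb N),\tag{7.1}$$

where $1_A$ is the characteristic function of $A$.

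Say that $A$ has a *branch* if it contains all the initial segments $\sigma_0=\varnothing,\sigma_1,\dots$ of some infinite sequence. In that case $\sum_n2^{-n}e_{\sigma_n}$ solves (7.1).

Conversely, let $x$ solve (7.1), and put $\mu_\sigma=e_\sigma^*(x)$. The sum of the $\mu_\sigma$ over sequences of length $n$ is at most $2^{-n}$, whereas $\sum_\sigma\mu_\sigma=f(x)\ge2$. Hence $\mu_\varnothing=1$ and $\sum_i\mu_{\sigma i}=\mu_\sigma/2$ for every $\sigma$. In particular,

$$\mu_\varnothing>0,\quad\text{and}\quad\mu_\sigma>0\ \Rightarrow\ \big[\sigma\in A\ \text{and}\ (\exists\,i)\ \mu_{\sigma i}>0\big].\tag{7.2}$$

Any family of numbers satisfying (7.2) yields a branch of $A$.

By separability, $\mathcal Y$ is a countable intersection of closed half-spaces. Feed the inequalities of (7.1) to the procedure in (iii), in a fixed order in which each recurs infinitely often. Each iterate $x_n(A)$ depends on only finitely many values of $1_A$. Consequently, the sets $A$ for which all the limits $\mu_\sigma=\lim_ne_\sigma^*(x_n(A))$ exist and satisfy (7.2) form a Borel subset of $\{0,1\}^\Sigma$. By (iii) and the preceding paragraphs, these are exactly the sets with a branch. This contradicts the fact that the trees on $\mathbb N$ having an infinite branch do not form a Borel set [15, Thm. 27.1]. □
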